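# The density threshold of perfectly periodic pinwheel schedules, with an application to bamboo garden trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete Bamboo Garden Trimming problem (BGT), $n$ bamboos grow at given daily rates, one bamboo is cut per day, and the greatest height ever reached is to be minimized. The partition-based pinwheel algorithms for BGT cut each bamboo at exactly equal intervals, that is, their schedules are perfectly periodic. We ask which density guarantees that a pinwheel instance has such a schedule. For unrestricted schedules the threshold is known to be $\frac56$. We show that for perfectly periodic schedules and integer deadlines it is exactly $\frac{11}{15}$. The proof is constructive and can be checked by hand. For rational growth rates, the same construction gives a polynomial-time $\frac{10}{7}$-approximation for BGT by perfectly periodic schedules, improving the ratio $\frac{12}{7}$ known for this class. We also show that no ratio below $\frac43$ is possible within the class.

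**Keywords:** Bamboo trimming, Pinwheel scheduling, Perfectly periodic schedules, Density threshold, Approximation.

## 1 Introduction

We study the Bamboo Garden Trimming problem of [7]. Bamboos $b_1,\dots,b_n$ start at height zero and grow by $h(1)\ge\dots\ge h(n)>0$ per day. At the end of each day at most one of them is cut to zero. The *elevation* of a schedule is the supremum of the heights reached, and $H^*$ is the optimal elevation. For $n\ge2$, a lower bound is $LB=\max\{2h(1),\sum_j h(j)\}$.

Keeping the elevation at most $K$ amounts to cutting $b_j$ at least once in every $d_j=\lfloor K/h(j)\rfloor$ consecutive days. This is the pinwheel problem [10] with *deadlines* $d_1\le\dots\le d_n$. Its *density* is $\sum_j1/d_j$.

Della Croce's algorithm [4] visits $\alpha$ partitions of the bamboos in turn. It cuts $b_j$ once every $r(j)$ visits to its partition, where $r(j)$ has the form $2^k$ or $3\cdot2^k$. The cutting days of each bamboo thus form an arithmetic progression.

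In general, a schedule is *perfectly periodic* [1], or *perfect* for short, if $b_j$ is cut exactly on days $o_j,o_j+p_j,o_j+2p_j,\dots$, where $1\le o_j\le p_j$. It meets the deadlines if $p_j\le d_j$ for all $j$, and its elevation is $\max_jp_jh(j)$. Such a schedule is described by two integers per bamboo. Our question is the following.

> What is the largest density that guarantees a perfect schedule, and are round robins of a few partitions enough to reach it?

For unrestricted schedules, the sufficient density was raised from $\frac12$ [10] to $\frac23$ [2], $\frac7{10}$ [3] and $\frac34$ [6]. Kawamura [11] then proved the sharp value $\frac56$ with computer assistance. For perfect schedules, the best earlier bound we know is $\frac{13}{20}$, from the single-integer reduction of Chan and Chin [2].

For BGT, van Ee [14] obtains a perfect schedule of elevation at most $\frac{12}{7}LB$. The later ratios $\frac{10}{7}$ [9], $\frac43$ [11] and $\frac97$ [13] concern unrestricted schedules, and the approximation scheme of [12] concerns a relaxation with real periods. When $\sum_jh(j)\gg h(1)$, ratios tending to one are known [1, 5, 8]. Our bounds require no such assumption.

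We show that the answer to the question is $\frac{11}{15}$ and that at most five partitions suffice (Corollary 1). We then obtain perfect schedules of elevation at most $\frac{10}{7}H^*$ (Corollary 2). Finally, we give a garden in which every perfect schedule has elevation at least $\frac43H^*$ (Proposition 6). In particular, the ratio $\frac97$ cannot be reached by perfect schedules.

Three elementary facts about perfect schedules will be used.

- The *load* $\sum_j1/p_j$ is at most $1$.
- No two periods are coprime, by the Chinese remainder theorem.
- Suppose some bamboos have periods divisible by $q$ and are cut within one residue class modulo $q$. Keeping only the days of that class gives a perfect schedule for them with periods $p_j/q$.

The first two facts already limit the threshold.

**Lemma 1.** *For every positive integer $M$, the deadlines $(3,5,5,M)$, of density $\frac{11}{15}+\frac1M$, admit no perfect schedule.*

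*Proof.* We must have $p_1\in\{2,3\}$, so $p_1$ divides every period. The first three periods are therefore at most $(2,4,4)$ or equal to $(3,3,3)$. Their load is at least $1$, which leaves no room for the fourth bamboo. ∎

## 2 Main result

For odd $c$, call $C_c=\{c,2c,4c,\dots\}$ a *chain*. The following lemma is the standard packing of divisible periods [10].

**Lemma 2.** *Consider periods that all belong to one chain $C_c$.*

*(a) If their load is at most $1$, there is a perfect schedule with these periods.*

*(b) If $q$ divides $c$ and their load is at least $1/q$, some of them have load exactly $1/q$.*

*Proof.* Process the periods in nondecreasing order.

For (a), keep a list of free residue classes, initially the $c$ classes modulo $c$. The modulus of each free class divides the current period, and some class is free as long as the load placed is below $1$. Take a free class and halve it repeatedly until its modulus equals the current period. Assign the resulting class to the bamboo and return the unused halves to the list.

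For (b), the load still missing to reach $1/q$ is always an integer multiple of the reciprocal of the next period. Hence $1/q$ cannot be skipped. ∎

We use the two chains of [2, 4] and add a third:
$$S=C_1\cup C_3=\{1,2,3,4,6,8,12,16,24,\dots\},\qquad T=S\cup C_9.$$
As in those papers, we fill whole partitions from each chain and then deal with the remainders. The next lemma bounds the capacity lost on the remainders.

**Lemma 3.** *Let $\alpha$ be a positive integer. Suppose that either*

*(a) all $r(j)\in S$ and $\sum_j1/r(j)\le\alpha-\frac16$, or*

*(b) all $r(j)\in T$ and $\sum_j1/r(j)\le\alpha-\frac{11}{54}$.*

*Then there is a perfect schedule with $p_j\le\alpha\,r(j)$ for all $j$.*

*Proof.* It suffices to split the bamboos into $\alpha$ partitions, each having its own perfect schedule with periods at most $r(j)$. Visiting the partitions in turn multiplies all periods by $\alpha$.

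(a) By Lemma 2, form partitions of load exactly $1$ from $C_1$ and from $C_3$ for as long as possible. The two chains are left with loads $x<1$ and $y<1$, respectively. If $\beta$ partitions are still unused, then $x+y\le\beta-\frac16$, so $\beta\ge1$. If $\beta\ge2$, give each remainder its own partition. Otherwise $x+y\le\frac56$, and there are two subcases.

- If $y\le\frac13$, replace each remaining period $3\cdot2^k$ by $2\cdot2^k$. The load becomes $x+y+\frac y2\le1$.
- If $y>\frac13$, then $x<\frac12$, so every remaining period $2^k$ is at least $4$. Replace it by $3\cdot2^{k-2}$. The load becomes $x+y+\frac x3<1$.

In both subcases a single chain remains and Lemma 2(a) applies.

(b) A group of bamboos from $C_9$ of load at most $\frac13$ can be treated as one bamboo of period $3$. Indeed, the values $r(j)/3$ lie in $C_3$ and have load at most $1$, so the group can share the cuts of that bamboo by Lemma 2(a).

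Form groups of load exactly $\frac13$ until the load $z$ left in $C_9$ is below $\frac13$. If $z\ge\frac8{27}$, make the remainder one more group. Otherwise replace each remaining period $9\cdot2^k$ by $8\cdot2^k$. The total load grows by $\frac13-z$ or by $\frac z8$, respectively, hence by at most $\frac1{27}$. Since $\frac{11}{54}=\frac16+\frac1{27}$, part (a) applies. ∎

For real $x\ge\alpha$, define the rounded loads
$$s_\alpha(x)=\frac1{\max\{r\in S:\alpha r\le x\}},\qquad t_\alpha(x)=\frac1{\max\{r\in T:\alpha r\le x\}}.$$
For $c\in\{1,3,5\}$ and $x\ge3c$, also define
$$f_c(x)=\frac1{\max\{r\in C_c:3r\le x\}}.$$

> **Algorithm $PPW$**
>
> **Input:** integer deadlines $2\le d_1\le\dots\le d_n$.
>
> 1. For $\alpha=2,\dots,\min\{5,d_1\}$, test whether $\sum_js_\alpha(d_j)\le\alpha-\frac16$ or $\sum_jt_\alpha(d_j)\le\alpha-\frac{11}{54}$. If a test succeeds, return the schedule of Lemma 3.
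> 2. If $d_1=3$ and $n\ge3$, test whether $\sum_{j\ge3}f_c(d_j)\le1$ for some $c\in\{1,3,5\}$ with $3c\le d_3$. If so, return the round robin of the partitions $[b_1]$, $[b_2]$, $[b_3,\dots,b_n]$, the last one scheduled by Lemma 2(a).

Any schedule returned is perfect and meets the deadlines. The constructions in Lemmas 2 and 3 compute all pairs $(o_j,p_j)$ in time polynomial in the binary size of the input.

Table 1 shows an example of density just below $\frac{11}{15}$. The test on $t_2$ succeeds with load $\frac74$. Partition $P_1$ uses the odd days and $P_2$ the even days, and $b_5,b_6,b_7$ form one group from $C_9$.

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $b_6$ | $b_7$ | $b_8$ |
|---|---|---|---|---|---|---|---|---|
| $d_j$ | 5 | 7 | 9 | 9 | 23 | 23 | 23 | 27 |
| $r(j)$ | 2 | 3 | 4 | 4 | 9 | 9 | 9 | 12 |
| partition | $P_1$ | $P_2$ | $P_1$ | $P_1$ | $P_2$ | $P_2$ | $P_2$ | $P_2$ |
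| $p_j$ | 4 | 6 | 8 | 8 | 18 | 18 | 18 | 24 |
| $o_j$ | 1 | 2 | 3 | 7 | 4 | 10 | 16 | 6 |

*Table 1: An instance with eight bamboos, scheduled with $\alpha=2$.*

The tests of Step 1 are linear inequalities, so they can be averaged. We use four combinations $w_i$ of their left-hand sides, together with the same combinations $W_i$ of their right-hand sides:
$$
\begin{aligned}
w_1&=7t_2+2t_4, & W_1&=\tfrac{121}{6},\\
w_2&=8t_4+3t_5, & W_2&=\tfrac{2417}{54}>44.75,\\
w_3&=10s_2+3t_5, & W_3&=\tfrac{589}{18}>32.72,\\
w_4&=14t_2+8t_3+t_4+4t_5,\qquad & W_4&=\tfrac{141}{2}.
\end{aligned}
$$
Here $w_1$ requires $d_1\ge4$, and the others require $d_1\ge5$. If all tests failed, the combined sum would exceed $W_i$. Hence
$$\sum_jw_i(d_j)\le W_i\quad\Longrightarrow\quad\text{Step 1 succeeds.}\tag{1}$$

Table 2 lists the values needed. In each row all the functions are constant, and $u$ denotes the right endpoint of the range. The first thirteen rows cover the integers from $4$ to $29$. The last seven cover all reals in $[30,60)$.

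No further rows are needed. In both $S$ and $T$, the elements from $12$ on are exactly the doubles of the elements from $6$ on. Hence $xs_\alpha(x)$ and $xt_\alpha(x)$ are unchanged by doubling $x$ whenever $x\ge30$ and $\alpha\le5$.

| range | $1/s_2$ | $1/t_2$ | $1/t_3$ | $1/t_4$ | $1/t_5$ | $uw_1$ | $uw_2$ | $uw_3$ | $uw_4$ |
|---|---|---|---|---|---|---|---|---|---|
| 4 | 2 | 2 | 1 | 1 | – | 22 | – | – | – |
| 5 | 2 | 2 | 1 | 1 | 1 | 27.5 | 55 | 40 | 100 |
| 6–7 | 3 | 3 | 2 | 1 | 1 | 91/3 | 77 | 44.34 | 95.67 |
| 8 | 4 | 4 | 2 | 2 | 1 | 22 | 56 | 44 | 96 |
| 9 | 4 | 4 | 3 | 2 | 1 | 24.75 | 63 | 49.5 | 96 |
| 10–11 | 4 | 4 | 3 | 2 | 2 | 30.25 | 60.5 | 44 | 95.34 |
| 12–14 | 6 | 6 | 4 | 3 | 2 | 25.67 | 58.34 | 44.34 | 93.34 |
| 15 | 6 | 6 | 4 | 3 | 3 | 27.5 | 55 | 40 | 90 |
| 16–17 | 8 | 8 | 4 | 4 | 3 | 23.38 | 51 | 38.25 | 90.67 |
| 18–19 | 8 | 9 | 6 | 4 | 3 | 24.28 | 57 | 42.75 | 84.98 |
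| 20–23 | 8 | 9 | 6 | 4 | 4 | 29.39 | 63.25 | 46 | 95.20 |
| 24–26 | 12 | 12 | 8 | 6 | 4 | 23.84 | 54.17 | 41.17 | 86.67 |
| 27–29 | 12 | 12 | 9 | 6 | 4 | 26.59 | 60.42 | 45.92 | 93.45 |
| [30,32) | 12 | 12 | 9 | 6 | 6 | 29.34 | 58.67 | 42.67 | 92.45 |
| [32,36) | 16 | 16 | 9 | 8 | 6 | 24.75 | 54 | 40.5 | 92 |
| [36,40) | 16 | 18 | 12 | 9 | 6 | 24.45 | 55.56 | 45 | 88.89 |
| [40,45) | 16 | 18 | 12 | 9 | 8 | 27.5 | 56.88 | 45 | 92.5 |
| [45,48) | 16 | 18 | 12 | 9 | 9 | 29.34 | 58.67 | 46 | 96 |
| [48,54) | 24 | 24 | 16 | 12 | 9 | 24.75 | 54 | 40.5 | 87 |
| [54,60) | 24 | 24 | 18 | 12 | 9 | 27.5 | 60 | 45 | 93.34 |

*Table 2: Rounded periods and weights. Inexact decimals are rounded upwards.*

For integers $d$, the table gives
$$
\begin{aligned}
d\,t_2(d)&\le\tfrac{11}{4} &&(d\ge4),\\
d\,w_1(d)&\le\tfrac{91}{3} &&(d\ge4),\\
d\,w_2(d)&\le\tfrac{253}{4} &&(d\ge5,\ d\ne6,7),\\
d\,w_3(d)&\le46 &&(d\ge5,\ d\ne9),\\
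d\,w_4(d)&\le96 &&(d\ge6).
\end{aligned}\tag{2}
$$

An instance of density at most $\frac{11}{15}$ has $d_1\ge2$, so it falls into one of four cases.

1. $d_1\ge6$ (Proposition 1).
2. $d_1=5$ (Proposition 2).
3. $d_1\in\{2,4\}$ (Proposition 3).
4. $d_1=3$ (Proposition 4).

**Proposition 1.** *If the density is at most $\frac{11}{15}$ and $d_1\ge6$, then $PPW$ returns a schedule.*

*Proof.* By (2), $\sum_jw_4(d_j)\le96\cdot\frac{11}{15}=70.4<W_4$. Apply (1). ∎

In the other cases we count a few small deadlines exactly and apply (2) to the remaining density.

**Proposition 2.** *If the density is at most $\frac{11}{15}$ and $d_1=5$, then $PPW$ returns a schedule.*

*Proof.* The bamboos other than $b_1$ have density at most $\frac8{15}$. If no deadline equals $6$ or $7$, then
$$\sum_jw_2(d_j)\le11+\frac{253}{4}\cdot\frac8{15}<44.74<W_2.$$

Otherwise set aside $b_1$ and one bamboo of deadline $6$ or $7$. The others have density at most $\frac8{15}-\frac17=\frac{41}{105}$. We distinguish three subcases.

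1. No deadline equals $9$. Then
$$\sum_jw_3(d_j)\le8+\frac{19}3+46\cdot\frac{41}{105}<32.30<W_3.$$

2. Exactly one deadline equals $9$. Setting it aside leaves density at most $\frac{88}{315}$, so
$$\sum_jw_3(d_j)\le8+\frac{19}3+\frac{11}2+46\cdot\frac{88}{315}<32.69<W_3.$$

3. At least two deadlines equal $9$. Setting two aside leaves density at most $\frac{53}{315}$, so
$$\sum_jt_2(d_j)\le\frac12+\frac13+\frac14+\frac14+\frac{11}4\cdot\frac{53}{315}=\frac{6789}{3780}<\frac{6790}{3780}=2-\frac{11}{54}.$$

In every case Step 1 succeeds. ∎

**Proposition 3.** *If the density is at most $\frac{11}{15}$ and $d_1\in\{2,4\}$, then $PPW$ returns a schedule.*

*Proof.* If $d_1=4$, the other bamboos have density at most $\frac{29}{60}$. Hence
$$\sum_jw_1(d_j)\le\frac{11}2+\frac{91}3\cdot\frac{29}{60}=\frac{3629}{180}<\frac{3630}{180}=W_1.$$
If $d_1=2$, the other bamboos have density at most $\frac7{30}$, so their deadlines are at least $5$. Hence
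$$\sum_jt_2(d_j)\le1+\frac{11}4\cdot\frac7{30}<2-\frac{11}{54}.$$
In both cases Step 1 succeeds. ∎

**Proposition 4.** *If the density is at most $\frac{11}{15}$ and $d_1=3$, then $PPW$ returns a schedule.*

*Proof.* For $n\le2$ the test on $s_3$ succeeds, so assume $n\ge3$. Consecutive elements of $S\setminus\{1\}$ have ratio at most $\frac32$, which gives $d\,s_3(d)\le\frac92$ for $d\ge6$. Thus, if $d_2\ge6$,
$$\sum_js_3(d_j)\le1+\frac92\cdot\frac25<3-\frac16,$$
and Step 1 succeeds.

Now let $d_2\le5$, so that $\sum_{j\ge3}1/d_j\le\frac15$. We show that a test of Step 2 succeeds. Note that $f_c(2x)=f_c(x)/2$ for $x\ge3c$. There are four subcases.

1. $d_3\le5$. The instance is then $(3,5,5)$, and $f_1(5)=1$.

2. $6\le d_3\le8$. Since $f_1(d)\le6/d$,
$$\sum_{j\ge3}f_1(d_j)\le\frac12+6\Big(\frac15-\frac18\Big)<1.$$

3. $9\le d_3\le14$. The function $g=4f_1+3f_3$ equals $3$ on $[9,12)$ and $2$ on $[12,18)$. Hence $g(d)\le36/d$ for all $d\ge9$. For $d_3$, the slack in this inequality is at least $\min\{\frac{36}{11}-3,\frac{36}{14}-2\}=\frac3{11}$. Therefore
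$$\sum_{j\ge3}g(d_j)\le\frac{36}5-\frac3{11}<4+3,$$
and the test succeeds for $c=1$ or $c=3$.

4. $d_3\ge15$. The function $g=12f_1+15f_3+10f_5$ equals $10$ on $[15,18)$, $\frac{15}2$ on $[18,24)$ and $6$ on $[24,30)$. Hence $g(d)\le180/d$ for all $d\ge15$. Therefore
$$\sum_{j\ge3}g(d_j)\le36<12+15+10,$$
and one of the three tests succeeds. ∎

**Corollary 1.** *Every pinwheel instance with integer deadlines and density at most $\frac{11}{15}$ has a perfect schedule. Such a schedule can be computed in polynomial time as a round robin of at most five partitions. The constant $\frac{11}{15}$ cannot be increased, even if arbitrary perfect schedules are allowed.*

*Proof.* Propositions 1–4 give the schedule, and Lemma 1 gives sharpness. ∎

We now return to BGT. In place of $LB$ we use the lower bound supplied by Kawamura's test [11, Section 5]. A list $a_1\le\dots\le a_n$ of nonnegative integers is tested as follows.

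- The empty list passes, and a list containing $0$ fails.
- If $a_1=2$, the list passes if and only if $(\lfloor a_2/2\rfloor,\dots,\lfloor a_n/2\rfloor)$ passes.
- Otherwise it passes if and only if its density is at most $1$.

By [11, Lemma 7], a list with $a_1=2$ has a schedule (not necessarily perfect) exactly when the halved list does. Hence every schedulable list passes. By induction on $n$, a passing list has density at most $1$ and still passes when its entries are increased.

Let $LB'$ be the least $K$ for which $(\lfloor K/h(j)\rfloor)_j$ passes. Then $LB'\le H^*$, and $LB\le LB'$ when $n\ge2$.

**Proposition 5.** *If $a_1,\dots,a_n\ge3$ are integers with $\sum_j1/a_j\le1$, then $PPW$ returns a schedule for the deadlines $d_j=\lfloor10a_j/7\rfloor$.*

*Proof.* Write $d=\lfloor10a/7\rfloor$. We claim that
$$a\,w_1(d)\le22\quad(a\ge3),\qquad a\,w_3(d)\le32.2\quad(a\ge4,\ a\ne6).\tag{3}$$

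For $a\ge21$, put $x=10a/7\ge30$. Then $a\,w_i(d)=\frac7{10}x\,w_i(x)$. By the last seven rows of Table 2, this is at most $\frac7{10}\cdot29.34<22$ for $i=1$ and at most $\frac7{10}\cdot46=32.2$ for $i=3$.

For $a\le20$, it suffices to check the largest $a$ falling in each row of Table 2. This is done in Table 3. The value $d=9$ does not occur.

| $a$ | 3 | 4 | 5 | 6 | 8 | 10 | 11 | 12 | 13 | 16 | 18 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $d$ | 4 | 5 | 7 | 8 | 11 | 14 | 15 | 17 | 18 | 22 | 25 | 28 |
| $aw_1$ | 16.5 | 22 | 21.67 | 16.5 | 22 | 18.34 | 20.17 | 16.5 | 16.62 | 20.45 | 16.5 | 18.34 |
| $aw_3$ | – | 32 | 31.67 | 33 | 32 | 31.67 | 29.34 | 27 | 29.25 | 32 | 28.5 | 31.67 |

*Table 3: Weights of the stretched deadlines. Inexact decimals are rounded upwards.*

Suppose that one $a_j$ equals $3$, or that two equal $6$. These bamboos contribute $\frac13$ to $\sum_j1/a_j$ and $\frac{11}2$ to $\sum_jw_1(d_j)$. By (3),
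$$\sum_jw_1(d_j)\le\frac{11}2+22\cdot\frac23=W_1.$$
Otherwise all $d_j\ge5$ and at most one $a_j$ equals $6$. Then
$$\sum_jw_3(d_j)\le32.2+\frac{33-32.2}{6}<W_3.$$
In both cases (1) applies. ∎

**Corollary 2.** *Every garden has a perfect schedule of elevation at most $\frac{10}7LB'\le\frac{10}7H^*$. For rational growth rates, its offsets and periods can be computed in polynomial time.*

*Proof.* We show by induction that every passing list has a perfect schedule with $p_j\le\frac{10}7a_j$. This is trivial for the empty list and for the list $(1)$, which is the only passing list with $a_1=1$. For $a_1\ge3$ it is Proposition 5.

For $a_1=2$, cut $b_1$ on the odd days and run the schedule of the halved list on the even days. This gives $p_j\le2\cdot\frac{10}7\lfloor a_j/2\rfloor\le\frac{10}7a_j$ for $j\ge2$.

Taking $a_j=\lfloor LB'/h(j)\rfloor$ yields the stated elevation. Rational rates can be scaled to integers. Then $LB'$ is an integer at most $n\,h(1)$ and is found by binary search. ∎

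The last two propositions bound what can be improved. They apply to all perfect schedules, whether or not these are built from partitions.

**Proposition 6.** *There is a garden with eight bamboos in which every perfect schedule has elevation at least $\frac43H^*$.*

*Proof.* Let the growth rates be the reciprocals of
$$(3,\,4,\,8,\,8,\,24,\,32,\,40,\,64).$$
We nest two versions of the well-known eight-day cycle for the deadlines $(3,4,5,8)$ (see [11]). Repeat
$$b_1,\ b_2,\ b_3,\ b_1,\ b_4,\ b_2,\ b_1,\ *$$
and fill the successive days marked $*$ by repeating
$$b_5,\ b_6,\ b_7,\ b_5,\ b_8,\ b_6,\ b_5,\ b_7.$$
No bamboo exceeds height $1$, so $H^*\le1$.

A perfect schedule of elevation below $\frac43$ would have periods at most $(3,5,10,10,31,42,53,85)$. In particular, $p_1\in\{2,3\}$ would divide all periods.

If $p_1=2$, the other seven bamboos share one parity class. Halving gives a perfect schedule with periods at most $(2,5,5,15,\dots)$, contradicting Lemma 1.

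If $p_1=3$, then $p_2=3$, and the other six bamboos share one class modulo $3$. Dividing by $3$ gives periods at most $(3,3,10,14,17,28)$. The first two are not coprime, and they cannot both equal $2$ because of the load. So both equal $3$, and the last four bamboos again share one class modulo $3$. Dividing once more gives periods at most $(3,4,5,9)$, contradicting Lemma 1. ∎

**Proposition 7.** *No factor below $\frac{12}7$ relative to $LB$, and no factor below $\frac{10}7$ relative to $LB'$, can be guaranteed by perfect schedules.*

*Proof.* For the rates $(\frac14,\frac16,\frac16,\varepsilon)$ with small $\varepsilon>0$, we have $LB=\frac7{12}+\varepsilon$. By Lemma 1, every perfect schedule has elevation at least $1$. Letting $\varepsilon\to0$ proves the first claim.

For the rates $(\frac14,\frac14,\frac15,\frac17,\frac17,\frac1{70})$, which sum to $1$, we have $LB'=1$. A perfect schedule of elevation below $\frac{10}7$ would have periods at most $(5,5,7,9,9,99)$. The period $p_1$ is then a power of a prime $q\in\{2,3,5\}$, and $q$ divides every period.

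If $q=5$ or $q=3$, the first five periods are at most $(5,5,5,5,5)$ or $(3,3,6,9,9)$, respectively. Their load is at least $1$, which leaves no room for $b_6$.

If $q=2$, they are at most $(4,4,6,8,8)$, and a load below $1$ forces $p_3=6$. Every bamboo in the parity class of $b_3$ then has a period divisible by $6$. Hence $b_1$ and $b_2$ lie in the other class and fill it. It follows that $p_4=p_5=6$, so $b_3,b_4,b_5$ fill their own class. Again there is no room for $b_6$. ∎

## 3 Conclusions

For integer deadlines, requiring equal intervals between cuts lowers the pinwheel density threshold from $\frac56$ to exactly $\frac{11}{15}$. Round robins of at most five partitions already attain this value.

For BGT, the worst-case ratio of the best perfect schedule to the lower bound is exactly $\frac{12}7$ for $LB$, by [14] and Proposition 7. For $LB'$ it is exactly $\frac{10}7$, by Corollary 2 and Proposition 7.

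Relative to $H^*$ itself, we have shown only that the worst-case ratio lies between $\frac43$ and $\frac{10}7$. By Proposition 7, lowering the upper end requires a stronger lower bound than $LB'$.
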